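# Limits of Covering Graphs on Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The planar cycle covering bound for a binary Markov Random Field (MRF) duplicates nodes until the model becomes a planar Ising model without unary potentials. We determine, up to logarithmic factors, how much can be gained by allowing the covering graph to have Euler genus $g$. On an $n$-node grid with parameters in $[-1,1]$, the worst-case duality gap is at least $\Omega(n/(\sqrt g\log^{7/2}g))$ and at most $O(n/\sqrt g)$, for all $g$ from $2$ up to $\Omega(n/\log^5 n)$. The upper bound comes from cutting the grid into blocks. The lower bound is unconditional and allows any number of subproblems, of any size, with arbitrary duplicated nodes and added edges. In particular, closing the gap requires genus $\Omega(n/\log^5 n)$, while genus $2n$ suffices without duplicating anything.

## 1 Introduction

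Dual decomposition bounds the minimum energy of a graphical model by sharing its parameters among tractable subproblems. The quality of the bound depends on which subproblems are allowed. Common choices are trees (Wainwright et al., 2005), small clusters (Sontag et al., 2008) and planar Ising models (Globerson and Jaakkola, 2006). Yarkony et al. (2011) showed that for a planar binary MRF, one planar subproblem with duplicated nodes enforces consistency on every cycle. They call it the planar cycle covering (PCC) graph.

No planar covering can do better, because cycle inequalities describe planar Ising models completely. Planarity is not the limit of tractability, however. With polynomially bounded integer weights, ground states can be computed in polynomial time on any fixed orientable surface, using four times as many Pfaffians for each handle (Galluccio et al., 2001). One handle already gives constraints that cycles do not imply. Since a covering may copy each node many times and join any two copies, one might hope that a few handles go a long way.

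The lower bounds we know do not settle this. Those for linear programs restrict the size of clusters or of the whole program (Schoenebeck, 2008; Chan et al., 2013), whereas coverings have unbounded size and treewidth. Block decomposition gives approximation schemes for planar Ising models (Bansal et al., 2009), and schemes of this type are known to be essentially optimal for several planar and geometric problems under complexity assumptions (Marx, 2007; Cáceres et al., 2026). But a grid MRF can be solved in time $2^{O(\sqrt n)}$, so running time is no obstacle once the genus is well above $\sqrt n$.

This paper shows that, in the worst case, coverings of genus $g$ improve by at most a polylogarithmic factor on cutting the grid into blocks of $O(g)$ nodes. The proof constructs one vector of pseudo-marginals that is realizable on every covering of genus $g$. Near a shortest cut graph of the surface we realize it by local sampling, and elsewhere by planarity. The main step joins these two realizations with an error that decays exponentially in the width of their overlap.

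## 2 Binary MRFs on Surfaces

Consider variables $X_i\in\{0,1\}$ for $i\in V$, and an auxiliary variable $X_0=0$. Write $V_0=V\cup\{0\}$. Up to a constant, every pairwise energy has the form
$$E(X,\theta)=\sum_{\{i,j\}\subseteq V_0}\theta_{ij}[X_i\ne X_j],\tag{1}$$
where the $\theta_{0i}$ are the unary parameters. Its minimum is $E_{MAP}$. Logarithms are to base 2, and implied constants are absolute.

For a graph $H$, call $y\in[0,1]^{E(H)}$ *realizable* if some random $Z\in\{0,1\}^{V(H)}$ has $\Pr[Z_u\ne Z_v]=y_{uv}$ on every edge. The realizable vectors form a convex set, the cut polytope.

Fix a cycle $C$ and an odd subset $F$ of its edges. An edge of $C$ is *violated* if it is in $F$ and uncut, or outside $F$ and cut. The number of violated edges is always odd, which gives the cycle inequality
$$\lambda(y):=\sum_{e\in F}(1-y_e)+\sum_{e\in C\setminus F}y_e\ \ge\ 1.\tag{2}$$
If $y$ extends to all pairs of vertices and is realizable on every triple, then triangulating $C$ shows that (2) holds.

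The Euler genus of a surface counts two for each handle and one for each cross-cap. By the *genus* of a graph we mean the least Euler genus of a surface in which it embeds. We use the following published results.

* On a planar graph, every $y\in[0,1]^{E(H)}$ satisfying all the inequalities (2) is realizable (Barahona and Mahjoub, 1986).
* Genus does not increase under taking minors. A simple graph of genus $g$ with $p$ vertices has at most $3(p+g)$ edges, and at most $2(p+g)$ if it is bipartite (Mohar and Thomassen, 2001).
* A planar graph of radius $r\ge1$ has treewidth $O(r)$ (see Eppstein, 2000).
* A *bramble* is a family of connected vertex sets, any two of which meet or are adjacent. Its order is the least number of vertices meeting all its members. The largest order of a bramble is the treewidth plus one (Seymour and Thomas, 1993).

We also need some room around the center of the cut polytope.

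**Lemma 2.1.** *If $H$ has genus at most $g$, then every $y$ with $|y_e-\frac12|\le\frac1{2(g+7)^2}$ for all $e$ is realizable.*

*Proof.* By the edge bound, every subgraph has a vertex of degree at most $g+6$. So $H$ has a proper $(g+7)$-coloring and an orientation with out-degrees at most $g+6$. Partition the edges into $(g+7)^2$ classes according to the color of the tail and the position of the edge in the tail's out-list.

Fix a class. Give all vertices other than its tails independent uniform states, and let each tail disagree with its head with any desired probability. This realizes arbitrary values on the class and $\frac12$ on all other edges. Averaging over the classes gives $y$. ∎

## 3 Coverings of Higher Genus

A *covering* of (1) is a finite graph $H$ with a labeling $\varphi:V(H)\to V_0$ and edge weights $\vartheta$. For all distinct $i,j$, the weights of the edges labeled $\{i,j\}$ must sum to $\theta_{ij}$, which is zero for a non-edge. Edges between copies of the same node are unconstrained. Each state $X$ lifts to a state of $H$ with the same energy, so
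$$E_{MAP}\ \ge\ E_g:=\sup_{H,\varphi,\vartheta}\ \min_Z\sum_{uv\in E(H)}\vartheta_{uv}[Z_u\ne Z_v].$$
The supremum is over coverings in which *each connected component* has genus at most $g$. The components are the subproblems.

The PCC graph is a covering of genus zero. Higher genus can be strictly better. On $K_4$ with every unary and pairwise parameter equal to $-1$, we have $E_1=E_{MAP}=-6$, since $K_5$ embeds in the projective plane. The next lemma, with $\mu_{ij}=\frac23$ for $i\neq j$, gives $E_0\le-\frac{20}3$.

By *pseudo-marginals* we mean a symmetric array $\mu$ on $V_0$ with $\mu_{ii}=0$. On a labeled graph we write $\mu_{uv}$ for $\mu_{\varphi(u)\varphi(v)}$.

**Lemma 3.1.** *If $\mu$ is realizable on every connected labeled graph of genus at most $g$, then $E_g\le\sum\theta_{ij}\mu_{ij}$.*

*Proof.* Realize $\mu$ on each component of a covering. The minimum energy is at most the expected energy, which is $\sum\vartheta_{uv}\mu_{uv}=\sum\theta_{ij}\mu_{ij}$. ∎

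**Lemma 3.2.** *On an $N\times N$ grid with parameters in $[-1,1]$, we have $E_{MAP}-E_g=O(N^2/\sqrt g)$ for $g\ge2$.*

*Proof.* Cut the grid into blocks of side at most $k=\lfloor\sqrt{g/2}\rfloor$. A block with its own copy of $X_0$ has genus at most $2k^2\le g$, using one handle for each unary edge. Make each of the at most $2N^2/k$ remaining edges a subproblem of its own. The union of the block minimizers exceeds the resulting bound by at most one for each such edge. ∎

## 4 A Hard Planar MRF

We start with a linear system whose inconsistency cannot be detected from a small fraction of its equations. We then encode it by pairwise potentials that can be switched off gradually. Throughout, $m$ is a sufficiently large integer.

### 4.1 The linear system

We lay out a random system in the plane by stretching each equation along a row, in the spirit of the subdivided codes of Lin et al. (2023). Take $A\in\mathbb F_2^{2m\times m}$ and $b\in\mathbb F_2^{2m}$. For $1\le i\le2m$ and $1\le j\le m$, the *cell* $(i,j)$ holds a column equation and a row equation:
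$$\alpha_{i-1,j}+\alpha_{ij}=0,\qquad \beta_{i,j-1}+\beta_{ij}+A_{ij}\alpha_{ij}=0.$$
Row $i$ also has two end cells, holding the row equations $\beta_{i0}=0$ and $\beta_{im}=b_i$. Picture the cells as squares, with each unknown on a side.

A *combination* is a set of equations, added modulo 2. Its *weight* is the number of unknowns in the sum, and its *cost* is the number of row equations it uses. It is *cheap* if its cost is less than $m^2/10$. Put $W=\lfloor m/(20\log m)\rfloor$.

**Lemma 4.1.** *There are $A$ and $b$ such that:*

*(a) every cheap combination of weight $w\le W$ has cost at most $7w^2\log m$;*

*(b) every assignment fails the equations of at least $m/(6\log m)$ cells.*

*Proof.* (a) Choose $A$ uniformly. Let $\Lambda$ be the set of row equations in a combination of weight at most $w$. An unknown $\beta_{ij}$ survives in the sum exactly when one of its two equations is in $\Lambda$ and the other is not. Hence at most $w$ rows are partly used. Once the fully used rows are given, there are at most $(4m(m+1)+1)^w\le m^{3w}$ choices for $\Lambda$.

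Every column with $\sum_{i:(i,j)\in\Lambda}A_{ij}=1$ contributes to the weight, whichever column equations are added. If a fixed $\Lambda$ meets $c$ of the $m$ columns, the probability of having at most $w$ such columns is at most $m^{2w}2^{-c}$.

We take two union bounds.

* If the number of full rows is between $1$ and $m/10$, then $c=m$, and there are at most $2^{0.58m}$ choices of full rows. The probability that some such combination has weight at most $W$ is at most $m^{5W}2^{-0.42m}\le2^{-0.17m}$.
* The probability that, for some $w\ge1$, a combination of weight $w$ has no full row and $c\ge6w\log m$ is at most $\sum_{w\ge1}m^{-w}$.

Fix an $A$ avoiding both events. A cheap combination has fewer than $m/10$ full rows, so if its weight is $w\le W$ it has none. It therefore uses at most $w$ rows, and at most $c+2\le7w\log m$ equations in each.

(b) The values $\alpha_{0j}$ and the set of failed equations determine the assignment, and then determine $b$. There are fewer than $m^3$ equations, so there are fewer than $2^m$ sets of fewer than $m/(3\log m)$ equations. Thus some $b\in\mathbb F_2^{2m}$ arises from no such set. Each cell holds at most two equations. ∎

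Next we make the XOR substitution familiar from proof complexity: replace each unknown by the sum of 150 new bits, called *terminals*. Write each equation as a conjunction of clauses, each containing all the terminals of that equation.

### 4.2 Planar gates

All our penalties are nonnegative, integer-valued quadratic polynomials. A clause $a\vee b$ has penalty $(1-a)(1-b)$. The penalty
$$Q(a,b,c,h)=(a+b+c+h-2)(a+b+c+h-3)$$
vanishes exactly when two or three arguments are true. We use three planar gadgets, each with *ports* on its outer face and *private* variables inside.

1. The clause $a\vee b\vee c$ is implemented by $Q$, with $h$ private.
2. The clause $z_1\vee z_2\vee z_3\vee z_4$ is implemented as $(z_1\vee z_2\vee\xi)\wedge(\neg\xi\vee z_3\vee z_4)$.
3. A *crossing* has ports $a_1,\dots,a_4$ in cyclic order. It imposes $z_k\Rightarrow a_k$ and $z_k\Rightarrow a_{k+1}$ for $k$ modulo 4, together with $z_1\vee\dots\vee z_4$. This implements $(a_1\vee a_3)\wedge(a_2\vee a_4)$.

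Like the constraint-logic gadgets of Hearn and Demaine (2005), these can be reconfigured one variable at a time. Precisely:

* the zero-penalty states with given port values are connected by single flips;
* two allowed port assignments that differ in one port have a common private extension.

It follows that in any system of such gadgets, a walk by single flips through allowed port values lifts to a zero-penalty walk by single flips, between any given extensions of its ends.

For gadget 1, both properties hold because the allowed values of $h$ are $\{1\}$, $\{0,1\}$ and $\{0\}$ when one, two and three ports are true. For gadgets 2 and 3, lifting lets us consider only $\xi$ and the $z_k$, respectively. The first property holds because $\xi$ is a single bit, and the $z_k$ can be raised one at a time to their largest allowed values. The second holds because raising a port preserves every clause.

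We now build a *gate* for each cell. It uses *signal* variables. Each signal has one or two *sources*, and a clause permits it to be true only if a source is true. For each clause of the cell's equations, do the following.

* From each literal run a *wire*. This is a chain of signals in which the first has the literal as its source and each later one has its predecessor.
* Divide the wires into three groups of at least 50. If the wires of a group end in $s_1,\dots,s_p$, add signals with $o_1\Rightarrow s_1$ and $o_k\Rightarrow o_{k-1}\vee s_k$. The $o_k$ and the private variables of these clauses form an *arm*, with *tip* $o_p$.
* Add a fourth arm consisting of one new variable, which is its tip. Apply $Q$ to the four tips. We call this penalty the *check*.

Draw the arms and checks inside the cell without crossings, with the terminals on its sides. Route the wires around them in general position. Subdivide the wires so that each implication is crossed at most once and the first is not crossed at all. Replace each crossing pair of implications by gadget 3.

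There are finitely many kinds of cell, so the gates have bounded size. Together they form a planar MRF, whose total penalty we call $\Psi$. A satisfied check forces one of the first three tips, and hence some literal, to be true. By Lemma 4.1(b),
$$\min\Psi\ge m/(6\log m).\tag{3}$$
Conversely, terminal values satisfying a cell's equations extend to a zero-penalty state of its gate. For each clause, turn on the path from one true literal to its tip, and turn on the fourth tip.

Call a state *relaxed* if every penalty other than the checks vanishes. Any private variable that is constant over relaxed states is replaced by its value. A gate is *at rest* if all signals and tips are false and the private variables take fixed allowed values. After complementing private variables, we may assume these values are zero. A gate at rest is relaxed whatever its terminals are.

Any relaxed state of a gate can be brought to rest by single flips through relaxed states: turn off the fourth tips, turn off the signals from the tips downward, and lift this walk. Fix such a walk for each state, pad all walks to a common length $T-1$, and add a last step that sets all terminals to zero. We call this the *fade*. It takes $T=O(1)$ steps and ends in the all-zero state.

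### 4.3 Pseudo-marginals

We define local distributions in the manner of Grigoriev (2001) and Schoenebeck (2008). For a set $\mathcal A$ of at most $W/4$ cells, let $\mathcal L(\mathcal A)$ consist of the cheap combinations whose sums involve only unknowns of $\mathcal A$. By Lemma 4.1(a) each has cost less than $m^2/20$, so $\mathcal L(\mathcal A)$ is closed under addition. It contains the equations of the cells in $\mathcal A$. It is consistent, because a cheap combination of weight zero uses no row equation and so has right-hand side zero.

Define $P_{\mathcal A}$ by drawing the terminals of $\mathcal A$ uniformly subject to $\mathcal L(\mathcal A)$, and then extending each gate independently and uniformly to a zero-penalty state. Any set of fewer than 150 terminals is uniformly distributed, since every nontrivial equation involves at least 150.

**Lemma 4.2.** *The $P_{\mathcal A}$ are consistent under marginalization. If $\mathcal A_1,\dots,\mathcal A_M$ have at most $k\le W/4$ cells each and $112Mk^2\log m<m^2/10$, then one distribution has all the $P_{\mathcal A_i}$ as marginals.*

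*Proof.* The uniform distribution on an affine space projects to the uniform distribution subject to those implied equations that involve only the retained coordinates. This proves the first claim.

For the second, impose all the $\mathcal L(\mathcal A_i)$ at once. Every combination in their span has cost at most $M\cdot7(4k)^2\log m$, so it is cheap. The span is therefore consistent, and its members involving only unknowns of $\mathcal A_i$ are exactly $\mathcal L(\mathcal A_i)$. Draw a uniform solution and extend the gates of $\bigcup\mathcal A_i$ as before. ∎

Assign each variable a *home* cell whose gate contains it. Probabilities involving a few variables are computed from the distribution on their home cells. Set
$$\mu_{ij}=\Pr[X_i\ne X_j].$$
The next lemma says that no three variables can detect the removal of the checks, up to a global flip.

**Lemma 4.3.** *Let $Y$ be a relaxed state and let $I\subseteq V_0$ have at most three elements. With positive probability, $X$ agrees with $Y$ on all of $I$ or disagrees with $Y$ on all of $I$.*

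*Proof.* In this proof a clause means a clause of a cell's equations. Call it *crowded* if three of its four arms meet $I$.

Suppose a clause is crowded and those three tips are false in $Y$. Make all its literals true and turn off the signals of all other clauses. Each of the three arms, with its wires, may now independently be left alone or be *lit*, by making its signals and tip true and adjusting private variables. If lighting some arm leaves its element of $I$ unchanged, light only that arm. Otherwise light all three, which complements $Y$ on $I$. So we may assume that in a crowded clause one of the three tips is true. We show that $X$ can then agree with $Y$ on $I$.

*Pin* each non-private variable in $I$. For each private variable in $I$, pin the ports of the crossing or arm gadget containing it. If a clause is crowded, pin its three tips as well. At most 12 variables are pinned, and they lie in the arms and wires of at most six clauses.

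From each true pinned signal, follow true sources down to a literal. Keep these signals true, and make all other signals and all unpinned fourth tips false. Prescribe the values in $Y$ for the terminals reached or pinned, of which there are at most 12.

For each of the at most six affected clauses and each of its three groups, choose a wire with no pinned signal and with a terminal not yet prescribed. Prescribe that its literal be true. At most $12+18=30$ terminals are prescribed in all, and $12+30<50$, so such a wire always exists. The prescribed values occur with positive probability. Fix terminal values in the support that include them.

It remains to satisfy the checks in the home cells of $I$. An unaffected clause has a true literal, so we turn on its path to a tip, and the fourth tip. In an affected clause, every arm disjoint from $I$ has a false tip that can be turned on without changing a pinned variable. If there are at least two such arms, bring the number of true tips to two. Otherwise the clause is crowded and has one, two or three true tips, and we turn on the remaining tip if there is just one.

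Finally, copy from $Y$ the private variables of gadgets with a private variable in $I$, and give the other gadgets any allowed values. The resulting state has zero penalty on these cells, and hence positive probability. ∎

Let $X_i^{(t)}$ be the value of variable $i$ after $t$ steps of the fade of its home cell, with $X_0^{(t)}=0$. For a labeled graph $H$ and times $\tau:V(H)\to\{0,\dots,T\}$, put
$$\mu^\tau_{uv}=\Pr\big[X^{(\tau(u))}_{\varphi(u)}\ne X^{(\tau(v))}_{\varphi(v)}\big].$$
This is realizable on every triple of vertices, so it satisfies all cycle inequalities. The purpose of the gates is that fading also preserves *equality* in them.

**Lemma 4.4.** *There is an absolute integer constant $D\ge2$ such that, with $\delta=1/D$:*

*(a) for $i\ne j$, the number $\mu_{ij}$ is a multiple of $\delta$ in $[\delta,1-\delta]$;*

*(b) if adjacent vertices of a cycle $C$ have distinct labels and $\lambda(\mu)=1$ in (2), then $|C|\le D$, and $\lambda(\mu^\tau)=1$ whenever $\tau$ takes values in a set $\{t,t+1\}$ on $C$.*

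*Proof.* (a) Two cells have boundedly many states. They are sampled by uniform choices from sets of bounded size, which gives a common denominator $D$. Suppose $i\ne0$. The relaxed states are connected by single flips and $X_i$ is not constant on them, so two relaxed states differ only at $i$. In one of them $X_i=X_j$, and in the other $X_i\ne X_j$. By Lemma 4.3 both events have positive probability.

(b) Each edge contributes at least $\delta$ to $\lambda(\mu)$, so $|C|\le D$ and the labels of $C$ have a joint distribution. The number of violated edges is odd with mean one, so it is always one.

The labels on $C$ are all distinct. Otherwise two equal labels would split $C$ into two paths, one of which always has an even number of violated edges and hence none. This contradicts (a).

Every relaxed state also violates exactly one edge of $C$. If it violated three or more, we could choose three vertices dividing $C$ into arcs with an odd number of violations each. These parities depend only on which of the three vertices agree. By Lemma 4.3, $X$ would violate at least three edges with positive probability.

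Finally, reading distinct variables at times in $\{t,t+1\}$ gives part of a relaxed state. Before the last step, the terminals are fixed and at most one variable changes in each gate. In the last step, all gates are at rest. Gates that were not sampled can be put at rest. Thus $\lambda(\mu^\tau)=1$. ∎

## 5 Cut Graphs and Covering Bounds

We now show that a slight perturbation of $\mu$ is realizable on every graph of small genus. The first step is to find a subgraph that carries all the topology and has a simple neighborhood. We use a shortest cut graph and an exchange argument like that of Erickson and Har-Peled (2004), followed by a protrusion decomposition as in Kim et al. (2016).

**Lemma 5.1.** *Let $H$ be connected with genus at most $g$, and let $g,r\ge1$. There is a connected subgraph $K$, with $H/K$ planar, for which the following holds. Let $J$ be the subgraph induced by the vertices within distance $r$ of $K$. Then there are a set $S\subseteq V(J)$ and a family of $O(gr^2)$ subsets of $S$, each of size $O(r)$, such that:*

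*(a) $J-S$ has treewidth $O(r)$;*

*(b) every vertex and edge of $J[S]$, and the neighborhood in $J$ of every component of $J-S$, lies in a member of the family.*

*Proof.* If $H$ is planar, let $K$ be a vertex and $S$ be empty. Otherwise embed $H$ cellularly in a surface $\Sigma$ of least Euler genus. Let $K$ be a connected subgraph with the fewest edges whose cycles generate $H_1(\Sigma;\mathbb F_2)$.

By minimality, $K$ has no leaf and no nonempty null-homologous even subgraph. So it has one face, and its cycle rank equals the Euler genus. By Euler's formula the face is an open disk, and therefore $H/K$ is planar. Call the vertices of degree at least three in $K$ *branch vertices*, choosing one arbitrarily if $K$ is a cycle. They divide $K$ into at most $3g$ segments.

*Short links.* A *link* is a path with distinct ends in $K$ and no edge or inner vertex in $K$. Put $\ell=2r+1$. We claim that if a link $P$ of length at most $\ell$ joins $u$ to $v$, then $u$ is within distance $\ell$, along $K$, of $v$ or of a branch vertex.

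Indeed, $K\cup P$ has a null-homologous even subgraph $Z$ containing $P$. From $u$, follow $Z\cap K$ until reaching $v$ or a branch vertex. Deleting the edges and inner vertices of this path from $K\cup P$ preserves connectivity. It also preserves the generated homology, since $Z$ can be added to any cycle using the path. By minimality the path is no longer than $P$.

*Small separators.* Let $B$ be the set of $O(gr)$ vertices within distance $\ell$, along $K$, of a branch vertex. The components of $K-B$ are at most $3g$ paths, which we call *stretches*. We claim that every subpath $U$ of a stretch can be separated from $K-U$ in $J$ by $O(r)$ vertices, which may lie in $K$.

By Menger's theorem it suffices to bound the number of disjoint paths in $J$ between these sets. We may take all but two of them to be links. Cutting $\Sigma$ along $K$ gives a disk on whose boundary $U$ and $K-U$ each appear as two arcs. At least a quarter of the links join the same arc $I$ of $U$ to the same arc $I'$ of $K-U$. Suppose these include $P_{-s},\dots,P_s$, in order across the disk, where $s=r+\ell$.

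From each vertex of $P_0$ take a shortest path to $K$. It has at most $r+1$ vertices, so it stays strictly between $P_{-r-1}$ and $P_{r+1}$, and ends on $I$ or $I'$. The two ends of $P_0$ lie on different arcs. Hence some edge of $P_0$ has one end leading to $I$ and the other to $I'$. This gives a link of length at most $\ell$ to $K-U$ from a vertex of $U$ with at least $\ell$ vertices of $U$ on each side. That contradicts the previous claim, so there are only $O(r)$ disjoint paths.

*Treewidth.* Let $S_0$ consist of $B$ and one such separator for each stretch, so that $|S_0|=O(gr)$. The graph $J-V(K)$ has treewidth $O(r)$, because $J/K$ is planar with radius at most $r$. A component of $J-S_0$ that meets $K$ meets just one stretch $u_1,\dots,u_k$. Consider a bramble in this component.

Let $R_p$ be a separator for $U_p=\{u_1,\dots,u_p\}$, with $R_0$ empty. The members avoiding $R_p$ have a connected union. So either they all miss $U_p$, or they all miss $U_k\setminus U_p$. The first alternative holds at $p=0$ and the second at $p=k$. Choose $p$ so that the first holds at $p$ and the second at $p+1$. The members avoiding $R_p\cup R_{p+1}\cup\{u_{p+1}\}$ form a bramble in $J-V(K)$, and so can be met by $O(r)$ vertices. Thus $J-S_0$ has treewidth $O(r)$.

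*Small neighborhoods.* Take a rooted tree decomposition of $J-S_0$ of width $O(r)$. Consider the connected subgraphs of $J-S_0$ with at least three neighbors in $S_0$. Contracting them and applying the bipartite edge bound shows that at most $2(|S_0|+g)$ can be disjoint. Each occupies a subtree of the decomposition, and the packing and hitting numbers of a family of subtrees are equal. So $O(gr)$ bags meet all these subgraphs.

Close this set of bags under lowest common ancestors, which at most doubles it, and add their vertices to $S_0$ to form $S$. Then $|S|=O(gr^2)$. A component of $J-S$ has at most two neighbors in $S_0$, and its other neighbors lie in at most two bags. So its neighborhood has size $O(r)$.

By the two edge bounds, there are $O(|S|+g)$ components with at least three neighbors, distinct neighborhoods of size two, and edges in $J[S]$. The distinct neighborhoods, together with the edges and vertices of $J[S]$, form the required family. ∎

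Put $\varepsilon=m^{-2}$, and define $\mu^*_{ij}=(1-\varepsilon)\mu_{ij}+\varepsilon/2$ for $i\ne j$, with $\mu^*_{ii}=0$.

**Lemma 5.2.** *There is a constant $c_0>0$ such that, if $1\le g\le c_0m^2/\log^5m$, then $\mu^*$ is realizable on every connected labeled graph $H$ of genus at most $g$.*

*Proof.* Contract all edges whose ends have equal labels, and simplify the graph. A realization on this minor lifts to $H$, so we may assume that adjacent labels differ. Set
$$\eta=\delta^2/2,\qquad L=2D(T+2),\qquad r=RL,$$
where $R=O(\log m)$ is the least integer with $(1+\eta)^{1-R}\le m^{-7}$. Apply Lemma 5.1, and call $d(u)=\operatorname{dist}(u,K)$ the *level* of $u$.

*Step 1: sampling near $K$.* We attach to each vertex $u$ of $J$ a random state $\sigma_u$ of the home cell of $\varphi(u)$, so that the two states on each edge have the joint law given by $P$. Vertices labeled 0 receive a dummy state.

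The family in Lemma 5.1 has $M=O(gr^2)$ members of size $k=O(r)$, so $Mk^2\log m=O(g\log^5m)$. For small $c_0$, Lemma 4.2 supplies states on $S$ with the correct law on every member. For each component of $J-S$, take a tree decomposition of width $O(r)$ and add the component's neighborhood to every bag. The bags have fewer than $W/4$ vertices, so their laws are defined and consistent. Starting from the neighborhood, sample each bag conditionally on its intersection with its parent.

*Step 2: making a seam.* For $1\le k\le R$, define
$$\tau_k(u)=\max\Big\{0,\ T-\big\lfloor |d(u)-kL|/D\big\rfloor\Big\},\qquad\Delta^k=\mu^{\tau_k}-\mu.$$
The error $\Delta^k$ has entries in $[-1,1]$. It is supported on *band $k$*, the edges with both ends within $TD$ of level $kL$.

Write $\mu^{\tau_k}=a^k+b^k$, where $a^k$ is the part on edges with both ends at level at most $kL$. Then $a^k$ is realizable. Give each vertex $u$ of level at most $kL$ the value of $\varphi(u)$ after $\tau_k(u)$ steps of the fade of $\sigma_u$. This value is zero at level $kL$, and we give zero to all higher levels.

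The vector $b^k$ equals $\mu^\tau$, where $\tau=T$ up to level $kL$ and $\tau=\tau_k$ beyond it. So $b^k$ satisfies all cycle inequalities.

*Step 3: compensating for the later seams.* We claim that
$$y^k=b^k-\eta\sum_{l>k}\Delta^l$$
also satisfies them. By the choice of $L$, an edge within $2D$ steps of a band $l>k$ lies above level $kL$ and in no other band. On such an edge, $y^k=\mu-\eta\Delta^l\in[\delta/2,1-\delta/2]$. In particular, all entries of $y^k$ lie in $[0,1]$.

If a cycle $C$ has no edge in a band $l>k$, then $y^k=b^k$ on $C$. Otherwise fix such a band $l$. If $|C|\ge2D$, then $2D$ consecutive edges starting in that band each contribute at least $\delta/2$, so $\lambda(y^k)\ge1$. If $|C|<2D$, then
$$\lambda(y^k)=\lambda(\mu)-\eta\big(\lambda(\mu^{\tau_l})-\lambda(\mu)\big).$$
Since $\lambda(\mu)\ge1$ is a multiple of $\delta$, there are two cases.

* If $\lambda(\mu)\ge1+\delta$, the right side is at least $1+\delta-2D\eta=1$.
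* If $\lambda(\mu)=1$, then $|C|\le D$, so $\tau_l$ takes at most two consecutive values on $C$. Lemma 4.4(b) gives $\lambda(\mu^{\tau_l})=1$, and the right side equals 1.

This proves the claim.

The vector $y^k$ vanishes on $K$. Every cycle of $H/K$ extends through $K$ to a cycle of $H$, so $y^k$ satisfies the cycle inequalities of $H/K$. In particular it is zero on loops and equal on parallel edges. Since $H/K$ is planar, $y^k$ is realizable on $H/K$, and hence on $H$.

The vectors $a^k$ and $y^k$ have disjoint supports. Adding their realizations modulo 2 therefore realizes
$$a^k+y^k=\mu+\Delta^k-\eta\sum_{l>k}\Delta^l.\tag{4}$$

*Step 4: choosing the seam at random.* Put $p_1=(1+\eta)^{1-R}$ and $p_l=\eta(p_1+\dots+p_{l-1})$ for $2\le l\le R$. These weights sum to one. In the weighted average of (4), the coefficient of $\Delta^l$ is $p_l-\eta\sum_{k<l}p_k$, which is zero for $l\ge2$. Hence $\mu+p_1\Delta^1$ is realizable. Finally, on the edges of $H$,
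$$\mu^*=(1-\varepsilon)(\mu+p_1\Delta^1)+\varepsilon\Big(\frac12-\frac{(1-\varepsilon)p_1}{\varepsilon}\Delta^1\Big).$$
The last bracket is realizable by Lemma 2.1, because $p_1/\varepsilon\le m^{-5}\le1/(2(g+7)^2)$. ∎

We can now prove the main result.

**Theorem 5.3.** *Let $\Gamma(N,g)$ be the supremum of $E_{MAP}-E_g$ over MRFs on the $N\times N$ grid with parameters in $[-1,1]$. There are constants $c,C>0$ such that, for all $g\ge2$ and $N\ge C\sqrt g\log^{5/2}g$,*
$$\frac{c\,N^2}{\sqrt g\,\log^{7/2}g}\ \le\ \Gamma(N,g)\ \le\ \frac{C\,N^2}{\sqrt g}.$$

*Proof.* The upper bound is Lemma 3.2. For the lower bound take $m=\lceil C_1\sqrt g\log^{5/2}g\rceil$, with $C_1$ large enough for Lemma 5.2 to apply.

Write $\Psi$ as a constant plus an energy (1), and regard it as an affine function of the disagreements. Its value at $\mu$ is zero, since each gate is sampled from its zero-penalty states. Its value at the all-$\frac12$ vector is $O(m^2)$. So its value at $\mu^*$ is $O(1)$, which by (3) is below $\min\Psi$ by $\Omega(m/\log m)$.

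Next we move the model to a grid. Each of the finitely many gates is planar with its terminals on the boundary. It is therefore a minor of a square grid patch of fixed size, with the terminals reaching agreed positions on the sides. Tiling these patches represents each variable by a connected set of $O(1)$ nodes in a grid of side $O(m)$.

Place each unary term on a node of its set, and each pairwise term on an edge between the two sets. Inside each set, give the edges a constant disagreement cost larger than the total absolute weight of that variable's terms. Ground states are then constant on each set, so the minimum is unchanged. Unused parameters are zero. Scaling by an absolute constant puts all parameters in $[-1,1]$.

Place $\Omega(N^2/m^2)$ disjoint copies in the $N\times N$ grid. Map each grid node to the variable of $\Psi$ it represents, or to 0 if it is unused, using the same variables for all copies. Pull $\mu^*$ back along this map. Lemma 5.2 holds for every labeling, so Lemma 3.1 applies to the pulled-back vector. The added disagreement costs vanish on it. Each copy thus contributes $\Omega(m/\log m)$ to the gap, for a total of $\Omega(N^2/(m\log m))$. ∎

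**Corollary 5.4.** *The least $g$ for which $E_g=E_{MAP}$ on every $n$-node square grid MRF is at least $\Omega(n/\log^5n)$ and at most $2n$.*

*Proof.* For large $n$ and a small constant $c'$, Theorem 5.3 gives a positive gap at $g=\lfloor c'n/\log^5n\rfloor$, and $E_g$ is nondecreasing in $g$. The grid with a single copy of $X_0$ has genus at most $2n$. ∎

## 6 Discussion

Duplicating the auxiliary node lets a planar subproblem enforce every cycle constraint of a grid MRF. Our results show that duplication brings no comparable saving beyond cycles. To be exact on all grids, a covering needs nearly as many handles as the original model with its auxiliary node.

Adding subproblems of treewidth at most $\sqrt g$ does not change the conclusion, even if they exchange higher-order marginals. The pseudo-marginals $\mu^*$ come from the consistent local distributions $P_{\mathcal A}$ mixed with the uniform distribution. These are defined on all sets of at most $W/4$ variables, and $W/4\ge\sqrt g+1$ for large $C_1$.

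The result concerns the worst case and its constants are very large, so it does not predict behavior on small random grids. We do not know whether the logarithmic factors can be removed. We also leave open the power of coverings whose nodes represent new functions of several variables, such as parities.
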